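# On Local Minima and Energy Barriers of Phase-Field Fracture Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equi-coercive, Γ-convergent sequences of functionals of Ambrosio–Tortorelli type in dimension at least two, with uniformly bounded displacements and no boundary condition on the phase field. Apart from an optional convex residual stiffness, the Carathéodory integrands are subject to growth conditions only. We prove that minimax values over finite polyhedra converge to those of the Γ-limit, as does the persistent homology of the sublevel sets in each degree and below each level. If the local minima of the limit are global, every state of bounded energy can be carried to an almost minimizing one over a vanishing barrier. Every minimax value of the Mumford–Shah functional that lies above its boundary level is a limit of critical values of the Ambrosio–Tortorelli functionals.

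**Mathematics Subject Classification (2020):** Primary 49J45; Secondary 49J35, 58E05, 74R10.

**Key words:** Local minimum, decomposability, Γ-convergence, Mumford–Shah functional, minimax value.

On a decomposable space over a non-atomic measure, local minima of integral functionals are global (Giner [15]). Bonanno [6] extended this to strictly increasing functionals of an integrand, by transplanting a better competitor onto a small set. For functionals containing derivatives the conclusion usually fails, and one wants to know which local minima occur and what barriers separate them.

The energies of fracture are close to the decomposable setting, since the splice $1_Au+1_{\Omega\setminus A}v$ remains admissible at the price of a crack along $\partial A$. They are usually computed through phase-field approximations [1, 7]. These are justified by Γ-convergence, which by itself says nothing about the height of a barrier.

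Some results beyond global minima are known. Isolated local minima of a Γ-limit are limits of local minima (Kohn and Sternberg [17]). Jerrard and Sternberg [16] obtained critical points from nondegenerate saddles of the limit, under further hypotheses to be checked in each problem. Minimax values are known to converge for a class of even functionals (Degiovanni and Marzocchi [11]) and for the scalar Allen–Cahn energy (see Dey [12]). For the Ambrosio–Tortorelli functional, limits of given critical points are studied in [14] in dimension one, and in [2, 3] under assumptions of energy convergence. We know of no result on the convergence of its minimax values in higher dimensions.

We prove such a result here, for a class that includes nonconvex, vectorial and rapidly oscillating energies. The key fact is that transplantation can be performed continuously behind a small moving crack (Theorem 1). It yields the convergence of minimax values and homology (Theorem 2), an asymptotic local-to-global principle (Theorem 3) and the existence of critical points (Theorem 4). Theorem 1 fails if cracks are forbidden, and it fails in dimension one (Remarks 2 and 3).

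In what follows, $\Omega\subset\mathbb R^n$ is bounded and open, $n\ge2$, $1<p,q<\infty$, and $\varepsilon_k\in(0,1]$ tends to $0$. We fix a non-empty set $\mathcal U\subset W^{1,p}(\Omega;\mathbb R^m)$, bounded in $L^\infty$, such that $\lambda u+(1-\lambda)\bar u\in\mathcal U$ whenever $u,\bar u\in\mathcal U$ and $\lambda:\mathbb R^n\to[0,1]$ is smooth. This allows Dirichlet conditions on $u$. The space of *states*
$$X=\mathcal U\times W^{1,q}(\Omega;[0,1])$$
carries the norm topology. A state $U=(u,\varphi)$ consists of a displacement and a phase field, with $\varphi=1$ meaning broken. Put
$$e_k(U)=\psi_k(\varphi)f_k(x,u,\nabla u)+r_k(x,\nabla u)+\frac1{\varepsilon_k}g_k(x,\varphi,\varepsilon_k\nabla\varphi)+l_k(x,u),$$
$$F_k(U,A)=\int_{A\cap\Omega}e_k(U)\,dx,\qquad F_k(U)=F_k(U,\Omega).$$

The symbol $|\xi|_*$ denotes either $|\xi|$ throughout or, if $m=n$, the norm of the symmetric part of $\xi$ throughout. We assume that $f_k,r_k,g_k,l_k$ are non-negative Carathéodory functions and that, for fixed $\alpha,\beta>0$:

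1. $\alpha|\xi|_*^p-\beta\le f_k(x,u,\xi)\le\beta(1+|\xi|_*^p)$ and $l_k\le\beta$;
2. $\alpha(w(s)+|\zeta|^q)\le g_k(x,s,\zeta)\le\beta(w(s)+|\zeta|^q)$, where $w:[0,1]\to[0,1]$ is nondecreasing and vanishes exactly at $0$;
3. $\psi_k:[0,1]\to[0,1]$ is continuous and nonincreasing, with $\psi_k(1)=0$;
4. $r_k(x,\cdot)$ is convex and positively $p$-homogeneous, with $r_k(x,\xi)\le\beta\varepsilon_k^{p-1}|\xi|^p$ (it may vanish).

Then $e_k:X\to L^1(\Omega)$ is continuous. We write $L^1=L^1(\Omega;\mathbb R^m)$, with norm $\|\cdot\|$. When a state appears where an element of $L^1$ is expected, its displacement is meant. For example, $\|U-z\|=\|u-z\|$.

**DEFINITION 1.** The sequence $(F_k)$ *converges* to $F:L^1\to[0,\infty]$ if:

- along any subsequence, $\|U_k-z\|\to0$ implies $F(z)\le\liminf F_k(U_k)$;
- each $z$ with $F(z)<\infty$ has a *recovery sequence*, that is, states with $\|U_k-z\|\to0$ and $F_k(U_k)\to F(z)$;
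- along any subsequence, states $U_k$ with $F_k(U_k)$ bounded are relatively compact in $L^1$.

This is Γ-convergence with equi-coercivity, and **it is assumed in all the results below** (see Remark 1). It implies that $F$ is lower semicontinuous, that the sets $\{F\le c\}$ are compact, and that $\inf F_k\to\min F$ [10].

For $G=F_k$ or $G=F$, put $G^t=\{G<t\}$, with the topology of $X$ or of $L^1$ respectively. Local minima of $F$ are understood in $L^1$, and $N_\delta(S)$ is the open $\delta$-neighborhood of $S$ in $L^1$. Given $c,\delta>0$, for all large $k$ and all $t\le c$ we have
$$F_k^t\subset N_\delta(F^{t+\delta}),\qquad F^t\subset N_\delta(F_k^{t+\delta}).\tag{1}$$
Indeed, a sequence of counterexamples at levels $t_k\to t$ would subconverge to some $z$ with $F(z)\le t$. Then $z$, or its recovery sequence, gives a contradiction.

We next define the substitute for the splice. Fix smooth $\lambda,\nu:[0,1]\to[0,1]$ such that $\lambda=0$ on $[0,\frac13]$, $\lambda=1$ on $[\frac23,1]$, $\nu(0)=0$ and $\nu=1$ on $[\frac13,1]$.

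**DEFINITION 2.** Let $U=(u,\varphi)$ and $\bar U=(\bar u,\bar\varphi)$ be states. Let $\theta,b:\mathbb R^n\to[0,1]$, with $\theta$ smooth and $b$ Lipschitz. The *patch with cut-off $\theta$ and crack $b$* is
$$P(U,\bar U;\theta,b)=\Big(\lambda(\theta)u+(1-\lambda(\theta))\bar u,\ \max\{\nu(\theta)\varphi,\ \nu(1-\theta)\bar\varphi,\ b\}\Big)\in X.$$

The patch is continuous in $(U,\theta,b)\in X\times C^1(\overline\Omega)\times W^{1,q}(\Omega)$. Its distance from any $z\in L^1$ is at most $\|U-z\|+\|\bar U-z\|$.

**LEMMA 1.** *Write $e=e_k$ and $\varepsilon=\varepsilon_k$. Let $W=P(U,\bar U;\theta,b)$ with $|\nabla\theta|,|\nabla b|\le M/\varepsilon$, and let $0<\kappa<1$. Then, almost everywhere, $e(W)-C_\kappa\varepsilon^{-1}1_{\{b>0\}}$ is bounded above by*

*(a) $e(U)$ on $\{\theta=1\}$, and $e(\bar U)$ on $\{\theta=0\}$;*

*(b) $(1+\kappa)(e(U)+e(\bar U))$ on $\{b=1\}$;*

*(c) $C\big(1+e(U)+e(\bar U)+|\nabla\theta|^p|u-\bar u|^p+\varepsilon^{q-1}|\nabla\theta|^q\big)$ on $\Omega$.*

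*Here $C$ depends only on $M$ and the fixed data, and $C_\kappa$ also depends on $\kappa$. Neither depends on $k$.*

*Proof.* Write $W=(u',\varphi')$. Almost everywhere, $\varphi'$ agrees in value and gradient with one of the three functions under the maximum. Where this function is $b$, the term containing $g_k$ is at most $C\varepsilon^{-1}1_{\{b>0\}}$.

On $\{\theta=1\}$ we have $u'=u$, $\nabla u'=\nabla u$ a.e., and $\varphi'=\max\{\varphi,b\}$. Since $\psi_k$ is nonincreasing, (a) follows there. The set $\{\theta=0\}$ is symmetric.

In general,
$$\nabla u'=\lambda(\theta)\nabla u+(1-\lambda(\theta))\nabla\bar u+\zeta,\qquad|\zeta|\le C|\nabla\theta||u-\bar u|\le C/\varepsilon.$$
By convexity and homogeneity,
$$r_k(x,\nabla u')\le(1+\kappa)\big(r_k(x,\nabla u)+r_k(x,\nabla\bar u)\big)+C_\kappa\varepsilon^{p-1}|\zeta|^p.\tag{2}$$
On $\{b=1\}$ we have $\varphi'=1$, so the term containing $f_k$ vanishes. Hence (2) gives (b).

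For (c), use (2) with $\kappa=\frac12$ for the residual term. Where $\theta\ge\frac23$ or $\theta\le\frac13$, the term containing $f_k$ is at most that of $U$ or of $\bar U$. Elsewhere $\psi_k(\varphi')\le\min\{\psi_k(\varphi),\psi_k(\bar\varphi)\}$, so this term is at most
$$C\big(1+\psi_k(\varphi)|\nabla u|_*^p+\psi_k(\bar\varphi)|\nabla\bar u|_*^p+|\zeta|^p\big)\le C\big(1+e(U)+e(\bar U)+|\zeta|^p\big).$$
Finally, $w(\nu(\theta)\varphi)\le w(\varphi)$ and $|\nabla(\nu(\theta)\varphi)|\le|\nabla\varphi|+C|\nabla\theta|$, and likewise for $\nu(1-\theta)\bar\varphi$. Assumption 2 then bounds the term containing $g_k$. □

Fix a smooth $\rho:\mathbb R\to[0,1]$ with $\rho=1$ on $(-\infty,0]$ and $\rho=0$ on $[1,\infty)$. For a box $B=\prod_i[x_i^-,x_i^+]$ and $h>0$, put
$$\chi_{B,h}(x)=\prod_i\rho\Big(\frac{x_i-x_i^+}h\Big)\rho\Big(\frac{x_i^--x_i}h\Big).$$
Cubes are closed and parallel to the axes, and $3Q$ is the cube concentric with $Q$ with three times its side. We also fix a state $U_*=(u_*,0)$, and note that $e_k(U_*)\le2\beta(1+|\nabla u_*|^p)$.

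The next lemma replaces the non-atomicity assumed in [6, 15].

**LEMMA 2.** *If $(\bar U_k)$ is a recovery sequence for $z$, then*
$$\lim_{\ell\to0}\ \limsup_{k\to\infty}\ \sup\{F_k(\bar U_k,Q):Q\text{ a cube of side }\ell\}=0.$$

*Proof.* Otherwise there are $\sigma>0$, a subsequence, and cubes $Q_k$ shrinking to a point $x_0$, with $F_k(\bar U_k,Q_k)\ge\sigma$. Let $Q$ be the cube of side $\ell$ centered at $x_0$. Put
$$\theta=\chi_{Q,\varepsilon_k},\qquad b=\min\{1,(2-\operatorname{dist}(\cdot,\partial Q)/\varepsilon_k)^+\},\qquad W_k=P(U_*,\bar U_k;\theta,b),$$
where the distance is taken in the maximum norm. On $Q$ we have $\theta=1$, and outside $Q$ either $\theta=0$ or $b=1$. Also $|\{b>0\}|\le C\varepsilon_k\ell^{n-1}$ for large $k$. By Lemma 1(a) and (b), for large $k$ in the subsequence,
$$F_k(W_k)\le(1+\kappa)(F_k(\bar U_k)-\sigma)+4\beta\int_{3Q\cap\Omega}(1+|\nabla u_*|^p)\,dx+C_\kappa\ell^{n-1}.$$
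The displacements of $W_k$ converge to $z_\ell=1_Qu_*+1_{\Omega\setminus Q}z$, and $z_\ell\to z$ as $\ell\to0$. Since $n\ge2$,
$$F(z)\le\liminf_{\ell\to0}F(z_\ell)\le(1+\kappa)(F(z)-\sigma).$$
This is false for small $\kappa$. □

**THEOREM 1.** *Let $F(z)<\infty$, let $j\ge0$ be an integer, and let $c,\eta>0$. There is $\delta>0$ such that the following holds for all large $k$. If $\gamma:S^j\to X$ is continuous, with $F_k(\gamma(y))\le c$ and $\|\gamma(y)-z\|<\delta$ for all $y$, then there is a homotopy $H$ in $X$ from $\gamma$ to a constant map such that*
$$F_k(H(y,t))\le F_k(\gamma(y))+\eta,\qquad\|H(y,t)-z\|<\eta\qquad\text{for all }y,t.$$

*Proof.* Let $(\bar U_k)$ be a recovery sequence for $z$. We may assume $c\ge F(z)+1$. Write $\bar U=\bar U_k$, $e=e_k$ and $\varepsilon=\varepsilon_k$. Let $0<\kappa<1$ and $0<h<\ell/3$. These numbers will be chosen at the end, independently of $k$ and $\delta$.

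By Definition 1 and the boundedness of $\mathcal U$ in $L^\infty$, there is $\delta\in(0,\eta/2)$ such that, for large $k$,
$$F_k(W)>F_k(\bar U)-\eta/5\quad\text{whenever }W\in X,\ \|W-z\|<2\delta,\tag{3}$$
and such that $\int_\Omega|u-\bar u|^p\le h^p$ whenever $u\in\mathcal U$ and $\|u-\bar u\|<2\delta$. We also take $k$ so large that $\|\bar U-z\|<\delta$, $F_k(\bar U)\le c$, $\varepsilon\le h$ and $\varepsilon^{q-1}\le h^q$. Every patch of $\gamma(y)$ and $\bar U$ then lies within $2\delta$ of $z$.

*Sweeping one grid.* For $a\in[0,\ell]^n$, list the cubes of the grid $a+\ell\mathbb Z^n$ that meet $\Omega$. Let $G_a$ be the set of points at distance at most $h$ from a hyperplane of this grid. We define a path $t\mapsto(\omega_{a,t},b_{a,t})$, $0\le t\le1$, continuous in $C^1\times C^1$, which starts at $(1,0)$ and treats the listed cubes one at a time.

When the turn of $Q=\prod_i[x_i^-,x_i^+]$ comes, the pair is $(\hat\omega,0)$, where $\hat\omega$ is the product of $1-\chi_{Q',h}$ over the *completed* cubes $Q'$. We call $Q$ the *current* cube. Put
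$$Z_\tau=[\tau,\tau+\varepsilon]\times\prod_{i\ge2}[x_i^--h,x_i^++h]$$
and consider the pairs
$$\Big(\hat\omega\,\big[1-\chi_{Q,h}\,\rho((x_1-\tau)/\varepsilon)\big],\ s\,\chi_{Z_\tau,\varepsilon}\Big).$$
First keep $\tau=x_1^--h-\varepsilon$ and raise $s$ from $0$ to $1$. Then move $\tau$ to $x_1^++h$. Finally lower $s$ to $0$. The pair is now $(\hat\omega(1-\chi_{Q,h}),0)$, and we pass to the next cube. At the end, $\omega_{a,1}=0$ on $\Omega$.

The steep transition of the cut-off is present only in the middle stage. It is then confined to $Z_\tau$, where the crack equals $1$.

*Choosing the grids.* For $U=(u,\varphi)=\gamma(y)$, put
$$E_y=1+e(U)+e(\bar U)+h^{-p}|u-\bar u|^p,\qquad\sigma=\frac{2nh}\ell(|\Omega|+2c+2).$$
We have $\int_\Omega E_y\le|\Omega|+2c+1$. A given point lies in $G_a$ for a fraction at most $2nh/\ell$ of the shifts $a$. Hence, for each $y$, some $a$ satisfies $\int_{G_a\cap\Omega}E_y<\sigma$.

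This condition is open in $y$. So $S^j$ has a finite open cover $(O_i)$ of multiplicity at most $j+1$, with shifts $a_i$ satisfying the condition throughout $O_i$. Take a subordinate partition of unity $(\pi_i)$, and put $t_i=\pi_i/\max_l\pi_l$. Define
$$\theta=\prod_i\omega_{a_i,\,t\,t_i(y)},\qquad b=\max_i b_{a_i,\,t\,t_i(y)},\qquad W(y,t)=P(\gamma(y),\bar U;\theta,b).$$
The map $W$ is continuous and $W(y,0)=\gamma(y)$. When $t=1$ we have $\theta=0$ on $\Omega$, since some $t_i(y)$ equals $1$.

*The energy estimate.* Fix $(y,t)$ and let $U=\gamma(y)$. Only the indices with $t_i(y)>0$ matter, and there are at most $j+1$ of them. For these indices, let $G$ be the union of the sets $G_{a_i}$, let $A$ be the union of the completed cubes, and let $B$ be the union of the cubes $3Q$ with $Q$ current. For a constant $M$ depending only on $n,j,\rho$, the construction gives:

- $|\nabla\theta|,|\nabla b|\le M/\varepsilon$, and $|\nabla\theta|\le M/h$ outside $\{b=1\}$;
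- $\{b>0\}\subset B$ and $|\{b>0\}|\le M\varepsilon\ell^{n-1}$;
- $\theta=0$ on $A$;
- at a point outside $A\cup G\cup\{b=1\}$, either $\theta=1$, or $\theta=0$ and the point lies in $B$.

Apply Lemma 1(b) on $\{b=1\}\setminus A$, Lemma 1(c) on $G\setminus(A\cup\{b=1\})$, and Lemma 1(a) elsewhere. We obtain
$$F_k(W)\le F_k(\bar U,A)+(1+\kappa)F_k(U,\Omega\setminus A)+2F_k(\bar U,B)+C\sigma+C_\kappa\ell^{n-1},\tag{4}$$
with constants independent of $\ell,h,k,y,t$.

To estimate the first term, we transplant in the opposite direction. Let $\hat\theta$ be the product of $1-\chi_{Q',h}$ over all completed cubes of the grids involved, and let $W'=P(U,\bar U;1-\hat\theta,0)$. This cut-off equals $1$ on $A$, vanishes outside $A\cup G$, and has gradient at most $M/h$. By Lemma 1,
$$F_k(W')\le F_k(U,A)+F_k(\bar U,\Omega\setminus A)+C\sigma.$$
Together with (3), this gives $F_k(\bar U,A)\le F_k(U,A)+C\sigma+\eta/5$. Inserting this in (4),
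$$F_k(W)\le F_k(U)+\eta/5+\kappa c+2F_k(\bar U,B)+C_\kappa\ell^{n-1}+2C\sigma.$$

Choose $\kappa$ with $\kappa c<\eta/5$. Then, by Lemma 2 and $n\ge2$, choose $\ell$ so that $2F_k(\bar U,B)$ and $C_\kappa\ell^{n-1}$ are less than $\eta/5$ for all large $k$. Finally choose $h$ with $2C\sigma<\eta/5$. Thus $F_k(W)\le F_k(U)+\eta$.

It remains to remove the crack from $W(y,1)=(\bar u,\max\{\bar\varphi,b\})$. We multiply $b$ by a factor decreasing from $1$ to $0$. By Lemma 1(a) and (3), the energy stays at most $F_k(\bar U)+C_\kappa\ell^{n-1}\le F_k(U)+\eta$. The homotopy ends at $\bar U$. □

We now pass from this local statement to a global one. Polyhedra are finite, and $(K,K_0)$ denotes a polyhedron with a possibly empty subpolyhedron.

**DEFINITION 3.** Let $G=F_k$ or $G=F$. We say that $G$ has *property $L(j,c,\delta,\eta)$* if the following holds whenever $t\le c$ and $\dim K\le j$. Given continuous maps $\gamma:K\to N_\delta(G^t)$ and $\gamma_0:K_0\to G^t$ with $\|\gamma_0-\gamma\|<\delta$ on $K_0$, the map $\gamma_0$ has a continuous extension $\tilde\gamma:K\to G^{t+\eta}$ with $\|\tilde\gamma-\gamma\|<\eta$ on $K$.

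**LEMMA 3.** *For all $j,c,\eta$ there is $\delta\in(0,\eta]$ such that $F$, and $F_k$ for all large $k$, have property $L(j,c,\delta,\eta)$.*

*Proof.* Assume $\eta\le1$. We first make Theorem 1 uniform in $z$. For each $\eta'>0$ there is $\Delta(\eta')>0$ with the following property for large $k$. If $i<j$ and $t\le c+1$, any continuous map $S^i\to F_k^t$ of $L^1$-diameter at most $\Delta(\eta')$ extends to a map of the ball into $F_k^{t+\eta'}$, of diameter at most $\eta'$.

To see this, cover $\{F\le c+2\}$ by finitely many balls $N_{\delta_z/3}(z)$ centered in this set. Here $\delta_z\le1$ comes from Theorem 1 with level $c+1$, tolerance $\eta'/2$ and all dimensions less than $j$. Let $\Delta(\eta')$ be the least of the radii. By (1), the image of the sphere lies in one of the balls $N_{\delta_z}(z)$, and Theorem 1 applies.

*The functionals $F_k$.* Put $\delta_j=\eta$, define downward
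$$\delta_i=\min\{\delta_{i+1}/8,\ \Delta(\delta_{i+1}/2)/3\},$$
and let $\delta=\delta_0$. Triangulate $(K,K_0)$ so that $\gamma$ maps each simplex to a set of diameter less than $\delta$. We extend $\gamma_0$ over the $i$-skeleton, with values in $F_k^{t+\delta_i}$ and at distance less than $\delta_i$ from $\gamma$.

For $i=0$ this is possible by hypothesis. Once it is done for $i$, the boundary of each $(i+1)$-simplex not in $K_0$ has an image of diameter at most $3\delta_i$. We fill it in $F_k^{t+\delta_i+\delta_{i+1}/2}$ with diameter at most $\delta_{i+1}/2$. The filling lies within $\delta_{i+1}/2+\delta_i+\delta<\delta_{i+1}$ of $\gamma$. This completes the induction.

*The functional $F$.* Let $d(\eta)\le\eta$ denote the number just obtained, for the level $c+2$. We claim the following. If $t\le c+1$, $\gamma:K\to N_{d(\eta)/2}(F^t)$ is continuous and $\gamma(K_0)\subset F^t$, then for every $\sigma>0$ there is a continuous map
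$$\gamma':K\to N_\sigma(F^{t+2\eta}),\qquad\gamma'=\gamma\text{ on }K_0,\qquad\|\gamma'-\gamma\|<2\eta.$$

Take $0<s<\min\{\sigma,d(\eta)\}/2$ and $k$ large. By (1) and the first part, there is a continuous $\gamma_0:K_0\to F_k^{t+s}$ within $s$ of $\gamma$. Also $\gamma(K)\subset N_{d(\eta)}(F_k^{t+s})$. So $\gamma_0$ extends to a map $K\to F_k^{t+s+\eta}$ within $\eta$ of $\gamma$. By (1), its displacements lie in $N_s(F^{t+2\eta})$. By Dugundji's theorem, $\gamma-\gamma_0:K_0\to L^1$ extends to $K$ with norm less than $s$. Adding this extension to the displacements gives $\gamma'$.

Now put $\eta_i=2^{-i-3}\eta$ for $i\ge0$, and $\delta=d(\eta_0)/4$. Let $\gamma,\gamma_0$ be as in Definition 3 for $F$. By Dugundji's theorem, we can change $\gamma$ by less than $\delta$ so that it equals $\gamma_0$ on $K_0$. Apply the claim repeatedly, with $\eta_i$ and $\sigma=d(\eta_{i+1})/2$ at step $i$. The resulting maps converge uniformly to an extension of $\gamma_0$ within $\delta+\eta/2<\eta$ of the original $\gamma$. Its values lie in the closed set $\{F\le t+\eta/2\}$. □

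Below, $H_j$ is singular homology with coefficients in a field.

**THEOREM 2.** *(a) Let $K_0\ne\emptyset$, and let $\gamma_\infty:K_0\to L^1$ be continuous with $s_0=\sup F\circ\gamma_\infty<\infty$. There are continuous maps $\gamma_k:K_0\to X$ with*
$$\max_{K_0}\|\gamma_k-\gamma_\infty\|\to0,\qquad\limsup_k\ \max_{K_0}F_k\circ\gamma_k\le s_0.$$
*For any such maps, put*
$$\mu_k=\inf\{\max F_k\circ\gamma:\gamma\in C(K,X),\ \gamma|_{K_0}=\gamma_k\},$$
$$\mu=\inf\{\sup F\circ\gamma:\gamma\in C(K,L^1),\ \gamma|_{K_0}=\gamma_\infty\}.$$
*Then $\mu$ is finite and $\mu_k\to\mu$.*

*(b) Given $j\ge0$ and $c,\eta>0$, for all large $k$ there are linear maps*
$$\Phi_t:H_j(F_k^t)\to H_j(F^{t+\eta}),\qquad\Psi_t:H_j(F^t)\to H_j(F_k^{t+\eta})\qquad(t\le c)$$
*that commute with the maps induced by inclusions. For $t+\eta\le c$, the compositions $\Psi_{t+\eta}\Phi_t$ and $\Phi_{t+\eta}\Psi_t$ are induced by inclusion. Moreover, $H_j(F^t)\to H_j(F^{t+\eta})$ has finite rank.*

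*Proof.* (a) The maps $\gamma_k$ exist by (1), Lemma 3 applied to $(K_0,\emptyset)$, and a diagonal argument.

Let $t>\mu$, and take an extension $\gamma:K\to F^t$ of $\gamma_\infty$. Given $\eta$, take $\delta$ from Lemma 3 for dimension $\dim K$ and level $t+\eta$. For large $k$ we have $\gamma(K)\subset N_\delta(F_k^{t+\delta})$, and $\gamma_k$ maps into $F_k^t$ within $\delta$ of $\gamma$. Hence $\mu_k\le t+2\eta$. This proves $\limsup\mu_k\le\mu$.

Let $t>\liminf\mu_k$. For infinitely many $k$, the map $\gamma_k$ extends to a map into $F_k^t\subset N_\delta(F^{t+\delta})$. Also $F\circ\gamma_\infty\le t$ by Definition 1. Lemma 3 for $F$ gives $\mu\le t+2\eta$. Thus $\mu_k\to\mu$.

For finiteness, perform the sweep of Theorem 1 on a single cube containing $\Omega$, patching $\gamma_k$ with $U_*$. By Lemma 1(a) and (b), this contracts $\gamma_k$ below a level independent of $k$. The homotopy extension property shows that $(\mu_k)$ is bounded.

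(b) A singular class is carried by a polyhedron of dimension at most $j$. If its image vanishes in a space, it already vanishes in a larger polyhedron of dimension at most $j+1$ mapping to that space. Hence property $L(j+1,c,\delta,\eta)$ of $G$ has two consequences for $t\le c$:

(I) A class of $H_j(G^t)$ that vanishes in $N_\delta(G^t)$ vanishes in $G^{t+\eta}$.

(S) Every class of $H_j(N_\delta(G^t))$ agrees in $N_\eta(G^{t+\eta})$ with some class of $H_j(G^{t+\eta})$.

For (S), use the straight homotopy in $L^1$ from $\gamma$ to $\tilde\gamma$.

We use these for $F$ and for $F_k$ with $k$ large, at levels up to $c+2\eta$. Choose $s\le\eta/4$ so that (I) holds with $(2s,\eta/2)$ in place of $(\delta,\eta)$. Choose $\delta\le s$ so that (S) holds with $(\delta,s)$, and take $k$ so large that (1) holds.

Let $\{G,G'\}=\{F_k,F\}$ and $\mathbf a\in H_j(G^t)$. By (1) and (S), some $\mathbf b\in H_j(G'^{\,t+\eta/2})$ agrees with $\mathbf a$ in $N_s(G'^{\,t+\eta/2})$. By (I), the image of $\mathbf b$ in $H_j(G'^{\,t+\eta})$ depends only on $\mathbf a$. This defines $\Phi_t$ and $\Psi_t$. The same uniqueness shows that they are linear and commute with inclusions.

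Applying the construction again to this image gives a class $\mathbf a'\in H_j(G^{t+3\eta/2})$ that agrees with it in $N_s(G^{t+3\eta/2})$. By (1),
$$N_s(G'^{\,t+\eta/2})\subset N_{2s}(G^{t+3\eta/2}).$$
So $\mathbf a$ and $\mathbf a'$ agree in the latter set, and by (I) they agree in $G^{t+2\eta}$.

Finally, take $\delta$ as in (I) for $F$. By compactness there is a finite union $V$ of open balls with $F^t\subset V\subset N_\delta(F^t)$. The space $H_j(V)$ is finite-dimensional by the nerve theorem. By (I), the kernel of $H_j(F^t)\to H_j(V)$ dies in $F^{t+\eta}$, which bounds the rank. □

We return to the question of [6, 15].

**THEOREM 3.** *(a) Let $D>0$. Suppose that the energies $F_k(U_k)$ are bounded and that $U_k$ minimizes $F_k$ on its path component in $\{F_k<F_k(U_k)+D\}$. If $\|U_k-z\|\to0$, then $F_k(U_k)\to F(z)$ and $z$ is a local minimum of $F$.*

*(b) Suppose that every local minimum of $F$ with finite value is global, and let $c,\eta>0$. For all large $k$, each $U\in X$ with $F_k(U)\le c$ can be joined to a state $U'$ with $F_k(U')<\inf F_k+\eta$, by a path in $X$ along which $F_k<F_k(U)+\eta$.*

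*Proof.* (a) We have $F(z)\le\liminf F_k(U_k)$. Take $\delta$ from Theorem 1 with $j=0$, $\eta=D/2$ and $c=\sup_kF_k(U_k)+1$. Let $\|z'-z\|<\delta$ and $F(z')\le F(z)$, and let $(U_k')$ be a recovery sequence for $z'$.

For large $k$, Theorem 1 joins $U_k$ to $U_k'$ with energy at most
$$\max\{F_k(U_k),F_k(U_k')\}+D/2<F_k(U_k)+D.$$
Hence $F_k(U_k)\le F_k(U_k')$, and $\limsup F_k(U_k)\le F(z')$. The choice $z'=z$ gives convergence of the energies. The general case then gives $F(z)\le F(z')$.

(b) Take $\delta\le\eta/8$ such that $F_k$ has property $L(1,c+\eta,\delta,\eta/2)$ for large $k$. By (1), there is $z$ within $\delta$ of $U$ such that $t:=F(z)<F_k(U)+2\delta$.

Let $C$ be the set of points of $\{F\le t\}$ that can be joined to $z$ in $F^{t+\delta}$. By Lemma 3 for $F$, any two sufficiently close points of $\{F\le t\}$ can be joined in $F^{t+\delta}$. Thus $C$ is open and closed in the compact set $\{F\le t\}$. A minimizer $z'$ of $F$ on $C$ is therefore a local minimum of $F$, and hence a global one.

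By (1), there is $U'$ within $\delta$ of $z'$ with $F_k(U')<\min F+2\delta$. For large $k$ this is less than $\inf F_k+\eta$. Put $s=F_k(U)+4\delta$. Then $U,U'\in F_k^s$, and a path from $z$ to $z'$ in $F^{t+\delta}$ lies in $N_\delta(F_k^s)$. Property $L$ gives the required path. □

Our last result concerns the classical functionals. Let $\Omega$ be Lipschitz and $\mathcal U=H^1(\Omega;[0,1])$. Let $u_0:\Omega\to[0,1]$ be measurable, $\beta_0>0$, and $o_k>0$ with $o_k/\varepsilon_k\to0$. Put
$$F_k(u,\varphi)=\int_\Omega\Big(((1-\varphi)^2+o_k)|\nabla u|^2+\frac{\varphi^2}{4\varepsilon_k}+\varepsilon_k|\nabla\varphi|^2+\beta_0|u-u_0|^2\Big)dx.\tag{5}$$
By [1] and truncation, these converge in the sense of Definition 1 to the Mumford–Shah functional
$$F(u)=\int_\Omega\big(|\nabla u|^2+\beta_0|u-u_0|^2\big)dx+\mathcal H^{n-1}(S_u)$$
on $SBV(\Omega;[0,1])$, extended by $+\infty$. A *critical point* of (5) is a weak solution, with Neumann conditions, of
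$$\operatorname{div}\big(((1-\varphi)^2+o_k)\nabla u\big)=\beta_0(u-u_0),\qquad-\varepsilon_k\Delta\varphi+\frac\varphi{4\varepsilon_k}=(1-\varphi)|\nabla u|^2.$$

**THEOREM 4.** *For the functionals (5), suppose that $\mu>s_0$ in Theorem 2(a). Then, for all large $k$, $F_k$ has a critical point of energy $\mu_k$, and these energies converge to $\mu$.*

*This applies in particular to the mountain pass level between a strict local minimum $z_0$ of the Mumford–Shah functional and any $z_1\ne z_0$ with $F(z_1)\le F(z_0)$.*

*Proof.* We use the alternate minimization of [7] as a deformation. Fix $k$ with $\mu_k>\max F_k\circ\gamma_k$. For $U=(u,\varphi)$, let $u'$ minimize $F_k(\cdot,\varphi)$, let $\varphi'$ minimize $F_k(u',\cdot)$, and put $TU=(u',\varphi')$.

Both problems are uniformly convex in $H^1$. So the energy is at most $F_k(U)$ on the broken line through $U$, $(u',\varphi)$ and $TU$, and $F_k(TU)<F_k(U)$ unless $TU=U$. Truncation to $[0,1]$ does not increase the energy, so fixed points of $T$ are critical points.

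If $\varphi_i\to\varphi$ a.e., subtracting the linear equations for $u_i'$ and $u'$ shows that $u_i'\to u'$ in $H^1$. Then $F_k(u_i',\cdot)-F_k(u',\cdot)\to0$ uniformly on $H^1(\Omega;[0,1])$, so $\varphi_i'\to\varphi'$ in $H^1$. Thus $T$ is continuous. By Rellich's theorem, the closure $\mathcal C$ of $T(\{F_k\le\mu_k+1\})$ is compact.

Suppose that $T$ has no fixed point at level $\mu_k$. By compactness there is $\sigma\in(0,1)$ such that $\max F_k\circ\gamma_k<\mu_k-\sigma$ and
$$F_k(TU)\le F_k(U)-2\sigma\qquad\text{for }U\in\mathcal C,\ |F_k(U)-\mu_k|\le\sigma.$$
Take an extension $\gamma$ of $\gamma_k$ with $F_k\circ\gamma<\mu_k+\sigma$. Then $F_k\circ T^2\gamma\le\mu_k-\sigma$.

Choose a continuous $\tau:K\to[0,1]$ that equals $0$ on $K_0$ and $1$ on $\{F_k\circ\gamma\ge\mu_k-\sigma\}$. Parametrize by $[0,1]$ the four segments leading from $\gamma(y)$ to $T^2\gamma(y)$, giving each an equal time. Replace $\gamma(y)$ by the point with parameter $\tau(y)$. The new map extends $\gamma_k$ and has energy at most $\mu_k-\sigma$, a contradiction.

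For the last assertion, take $K=[0,1]$ and $K_0=\{0,1\}$. Every path from $z_0$ to $z_1$ crosses a fixed small $L^1$-sphere about $z_0$. By compactness of the sets $\{F\le c\}$, the infimum of $F$ on this sphere exceeds $F(z_0)=s_0$. □

**REMARK 1.** The compactness in Definition 1 holds whenever $\inf_k\psi_k(a)>0$ for some $a\in(0,1)$. Indeed, let $\Theta$ be Lipschitz, with $\Theta=1$ on $[0,a/2]$ and $\Theta=0$ on $[a,1]$. Then
$$|\nabla(\Theta(\varphi)u)|_*\le C(1+e_k(U)),\qquad|\{\varphi>a/2\}|\le C\varepsilon_kF_k(U).$$
Local compactness in $BV$ or $BD$, together with the uniform bound, gives compactness in $L^1$. A Γ-convergent subsequence always exists [10], and our proofs never use the form of its limit.

Thus, under the uniform bound on displacements, Theorems 1–3 apply to the approximations of linearized brittle fracture [8] and of vectorial free-discontinuity problems [13], and to the heterogeneous energies of [4]. They also apply to the cohesive models of [9], where compactness is proved. The paths we consider may heal cracks; irreversible evolutions are not treated.

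**REMARK 2.** Theorem 1 fails if the phase field is frozen at $0$. Let $\Omega$ be the unit disc, $\mathcal U=\{u\in H^1_0(\Omega;\mathbb R^2):|u|\le2\}$, and
$$I_k(u)=\int_\Omega|\nabla u|^2\,dx+R\int_{|x|<1/k}\operatorname{dist}^2(\nabla u,\{0,kI\})\,dx.$$
The integrands satisfy assumption 1, and the limit is the Dirichlet integral. Take a smooth $v_0$ supported in $\{|y|<2\}$, with $|v_0|\le2$ and $v_0(y)=y$ for $|y|\le1$. Then $u_k=v_0(k\,\cdot)$ tends to $0$ in $L^1$, and for $k\ge2$ its energy is independent of $k$ and $R$.

A path from $u_k$ to $0$ in $H^1$ contains a map $v(k\,\cdot)$ such that $\partial_1v^1$ has mean $\frac12$ on the unit disc. On that disc write $\nabla v=\chi I+S$, with $\chi\in\{0,1\}$ and $|S|=\operatorname{dist}(\nabla v,\{0,I\})$. Equality of mixed derivatives gives $\|\nabla\chi\|_{H^{-1}}\le C\|S\|_2$. Nečas' inequality and the condition on the mean then give $\|\chi-\frac12\|_2\le C\|S\|_2$.

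Since $|\chi-\frac12|=\frac12$, the energy of this map is at least a fixed multiple of $R$. For large $R$, a barrier of fixed height therefore separates $u_k$ from $0$, although the limit is convex. By Theorem 1, cracks remove it.

**REMARK 3.** Theorem 1 also fails for $n=1$, where a crack is an atom of the energy. Take $\Omega=(-1,1)$, $\mathcal U=\{0\}$, $f_k=|\xi|^2$, $r_k=l_k=0$, and
$$g_k(x,s,\zeta)=s^2+\zeta^2+R\,1_{\{|x|<\varepsilon_k\}}s^2(1-s)^2.$$
For large $k$, the phase field $\chi_{[-\varepsilon_k,\varepsilon_k],\varepsilon_k}$ has energy independent of $k$ and $R$. A path from it to $0$ contains some $\varphi$ with $\varphi(0)=\frac12$. The energy of this $\varphi$ is at least
$$\inf\Big\{\int_{-1}^1\big(|v'|^2+Rv^2(1-v)^2\big)\,dy:\ v(0)=\tfrac12\Big\},$$
which tends to infinity with $R$.

**REMARK 4.** Several ingredients are borrowed. Transplantation on small sets comes from [6, 15]. Averaging over grids is De Giorgi's slicing argument, and Lemma 1(c) is a pointwise form of the fundamental estimate for phase fields in [4]. Changing one small region at a time follows the interpolation method of Almgren and Pitts [18]. The induction over skeleta is classical in the theory of locally connected spaces. The passage from local connectivity to finite rank is in the spirit of [5], where the relation of this finiteness to Morse inequalities is explained.

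## References

1. Ambrosio, L. and Tortorelli, V. M.: On the approximation of free discontinuity problems, *Boll. Un. Mat. Ital. B (7)*, **6** (1992), 105–123.
2. Babadjian, J.-F., Millot, V. and Rodiac, R.: On the convergence of critical points of the Ambrosio–Tortorelli functional, *Ann. Inst. H. Poincaré C*, **41** (2024).
3. Babadjian, J.-F., Rakovsky, M. and Rodiac, R.: Critical points of the two-dimensional Ambrosio–Tortorelli functional with convergence of the phase-field energy, arXiv:2601.10875.
4. Bach, A., Marziani, R. and Zeppieri, C. I.: Γ-convergence and stochastic homogenisation of singularly-perturbed elliptic functionals, *Calc. Var. Partial Differential Equations*, **62** (2023).
5. Bauer, U., Medina-Mardones, A. M. and Schmahl, M.: Persistent homology for functionals, arXiv:2107.14247.
6. Bonanno, G.: On a class of functionals whose local minima are global, *J. Global Optim.*, **12** (1998), 101–104.
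7. Bourdin, B., Francfort, G. A. and Marigo, J.-J.: Numerical experiments in revisited brittle fracture, *J. Mech. Phys. Solids*, **48** (2000), 797–826.
8. Chambolle, A.: An approximation result for special functions with bounded deformation, *J. Math. Pures Appl.*, **83** (2004), 929–954.
9. Conti, S., Focardi, M. and Iurlano, F.: Phase field approximation of cohesive fracture models, *Ann. Inst. H. Poincaré C*, **33** (2016), 1033–1067.
10. Dal Maso, G.: *An Introduction to Γ-Convergence*, Birkhäuser, Boston, 1993.
11. Degiovanni, M. and Marzocchi, M.: Limit of minimax values under Γ-convergence, *Electron. J. Differential Equations*, **2014**, No. 266, 1–19.
12. Dey, A.: A comparison of the Almgren–Pitts and the Allen–Cahn min-max theory, arXiv:2004.05120.
13. Focardi, M.: On the variational approximation of free-discontinuity problems in the vectorial case, *Math. Models Methods Appl. Sci.*, **11** (2001), 663–684.
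14. Francfort, G. A., Le, N. Q. and Serfaty, S.: Critical points of Ambrosio–Tortorelli converge to critical points of Mumford–Shah in the one-dimensional Dirichlet case, *ESAIM Control Optim. Calc. Var.*, **15** (2009), 576–598.
15. Giner, E.: Local minimizers of integral functionals are global minimizers, *Proc. Amer. Math. Soc.*, **123** (1995), 755–757.
16. Jerrard, R. L. and Sternberg, P.: Critical points via Γ-convergence: general theory and applications, *J. Eur. Math. Soc.*, **11** (2009), 705–753.
17. Kohn, R. V. and Sternberg, P.: Local minimisers and singular perturbations, *Proc. Roy. Soc. Edinburgh Sect. A*, **111** (1989), 69–84.
18. Pitts, J. T.: *Existence and Regularity of Minimal Surfaces on Riemannian Manifolds*, Princeton University Press, Princeton, 1981.
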